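\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\SAS}{SAS$^+$}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\apply}{\mathit{apply}}

\title{Safe Model-Free Planning in Polynomial Time\\ for Reversible Rearrangement Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe model-free planning asks for a plan that cannot fail, given only successful trajectories. Existing methods learn a model in a fixed action language and leave the search to a planner. We ask whether trajectories can replace the planner too. Unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$ they cannot in general, even when the whole domain has one precondition. They can in every deterministic domain that is invariant under renaming its $n$ objects and whose actions have known inverses, provided that starts and goals are complete states, given as renamings of $k$ layouts. No action language is assumed. From an optimal number $O((kn+\log(1/\delta))/\epsilon)$ of trajectories, drawn from any distribution, we obtain a safe and probably approximately complete planner that runs in polynomial time. Its plans are output as nested macros and are at most $k\exp(\tilde O(n^{1/3}))$ times as long as the longest trajectory. With time $2^{O(\beta)}$ the factor falls to $k\exp(\tilde O((n/\beta)^{1/3}))$. Improving these exponents would beat block reduction on worst-case lattice problems. For one layout, we also give conditions on the trajectories under which the factor is quasi-polynomial or polynomial.
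\end{abstract}

\section{Introduction}

An agent that may not fail cannot learn by trial and error. Stern and Juba~\cite{SJ} showed that it can learn by watching. From successful trajectories they build a conservative \SAS{} model. Every plan of this model is valid, and with high probability the model has plans for most future problems. Later work extends the approach to lifted actions~\cite{JLS}, conditional effects~\cite{Mcond} and stochastic effects~\cite{DJ}.

Two limitations run through this work. First, safety depends on knowing a language that describes the domain exactly. Second, only the learning is efficient. Every new problem is passed to a complete planner, so the agent learns what the demonstrator's actions do, but does not acquire the demonstrator's ability to find plans. We show that this is unavoidable for \SAS{} unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$, even on domains where planning with the true model is trivial (Theorem~\ref{thm:hard}).

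In this work we remove both limitations for \emph{reversible rearrangement problems}. Consider an automated garage, a shunting yard, a fleet of identical robots at their docks, or a puzzle whose pieces obstruct each other. The rules may be very complicated. However, they ignore the names of the $n$ objects, every move can be undone, and tasks begin and end in one of $k$ layouts. Even for $k=1$ there are $n!$ different tasks, and deciding solvability from the model is PSPACE-hard.

Our main result (Theorem~\ref{thm:main}) is a safe, polynomial-time planner for all such domains. It works for every demonstrator and uses an optimal number of trajectories. It solves a new problem by concatenating renamed copies of old trajectories. The main difficulty is to bound the number of copies, which we call the \emph{stretch}. For $k=1$ our bounds are as follows.

\begin{center}
\begin{tabular}{l|l|l}
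Assumption on the trajectories & Time & Stretch\\ \hline
none (Theorem~\ref{thm:main}) & polynomial & $\exp(\tilde O(n^{1/3}))$\\
none (Theorem~\ref{thm:main}) & $2^{O(\beta)}\poly$ & $\exp(\tilde O((n/\beta)^{1/3}))$\\
polylogarithmically many orbits (Corollary~\ref{cor:orbits}) & polynomial & quasi-polynomial\\
diverse, not confined to a subgroup (Theorem~\ref{thm:weak}) & polynomial & polynomial
\end{tabular}
\end{center}

The general bounds are superpolynomial, but their exponents are optimal unless the block-reduction tradeoff for worst-case lattice problems can be beaten (Theorem~\ref{thm:lattice}). In the last row, a demonstrator that solves only $(n!)^{0.4}$ of the problems teaches the agent to solve all $n!$.

The first row should be contrasted with the diameter of permutation groups, which can be $\exp((1+o(1))\sqrt{n\ln n})$~\cite{BS}. No bound that covers every product of the observed rearrangements can be smaller than that. Approximate completeness is what lets us do better. Our planner may decline a problem, and we show that each trajectory it would have declined doubles a quantity that can double only $O(n)$ times.

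\section{Problem Definition}

A domain is a deterministic partial function $\apply(s,a)$ on states and actions. Logarithms are to base 2, and $\tilde O$ hides powers of $\log n$. We use the learning task of Stern and Juba.

\begin{definition}[Safe learning-to-plan]
Let $D$ be an unknown distribution over problems paired with trajectories that solve them, each of at most $L$ actions. A planner receives $m$ independent draws from $D$ and a new problem, and either returns a plan or declines. It is \emph{safe} for a class of domains if, in every domain of the class, every plan it can return solves the given problem. It is \emph{$(\epsilon,\delta)$-complete} if, for every $D$, with probability at least $1-\delta$ the problems it declines have probability at most $\epsilon$.
\end{definition}

We count the time for planning as well as for learning. Some structure is then necessary.

\begin{theorem}\label{thm:hard}
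Let $\mathcal C$ be the class of \SAS{} domains in which every action has one effect and the entire action model has at most one precondition. Planning in $\mathcal C$ takes polynomial time when the model is given. Unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$, no safe, $(\frac12,\frac12)$-complete planner for $\mathcal C$ uses time and trajectories polynomial in $L$ and the domain size.
\end{theorem}
\begin{proof}
At most two variables interact, which gives the first claim. For the second, define a domain $M$ for 3-SAT on $j$ variables. It has variables $x_i\in\{\bot,0,1\}$ and a flag for each possible clause. An action sets $x_i$ to a bit if $x_i=\bot$, or clears a flag if a specified literal of its clause is true. A formula is encoded by raising its flags and setting every $x_i$ to $\bot$. All flags can be cleared exactly when the formula is satisfiable.

Let $M_a\in\mathcal C$ keep only the precondition of action $a$. Trajectories of $M$ are trajectories of every $M_a$, and a plan valid in every $M_a$ is valid in $M$. So a safe and complete planner for $\mathcal C$ is also one for $M$.

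Let $U$ be any set of satisfiable formulas, and let $D$ be uniform on $U$, with shortest plans as trajectories. By averaging, some fixed sample and fixed random bits make the planner solve a quarter of $U$. Remove those formulas and repeat. After $O(j^3)$ rounds every satisfiable formula is covered, and by safety no run returns a plan for an unsatisfiable one. The samples and random bits are thus polynomial advice for 3-SAT.
\end{proof}

\begin{definition}[Reversible rearrangement]\label{def:re}
The symmetric group $S_n$ acts on states and actions by renaming $n\ge2$ objects. We assume the following.
\begin{itemize}
\item \emph{Symmetry.} If $\apply(s,a)=s'$, then $\apply(gs,ga)=gs'$ for all $g\in S_n$.
\item \emph{Reversibility.} Each action $a$ has a known inverse $\bar a$, such that $\apply(s,a)=s'$ implies $\apply(s',\bar a)=s$.
\item \emph{Layouts.} There are $k$ states, called layouts, such that each problem asks to go from $hu$ to $h'u'$ for layouts $u,u'$ and $h,h'\in S_n$. The problem is given as $(u,h,u',h')$, and its \emph{label} is $h^{-1}h'$.
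\end{itemize}
\end{definition}

\subsubsection*{Remarks on the task formulation}
Symmetry holds in any deterministic lifted domain that does not mention the objects by name, including domains with quantifiers, conditional effects, axioms or numeric fluents. Only the endpoints of a trajectory must be renamed layouts. The intermediate states are unrestricted, and our planner never looks at them.

Knowing the model does not make these problems easy. Deciding whether a given edge of a constraint logic graph can be flipped is PSPACE-complete, and the moves of that system are reversible~\cite{HD}. Add objects at stations, with swap actions that apply only while that edge is flipped. With one layout, a nontrivial rearrangement is solvable exactly when the edge can be flipped.

\section{Conservative Planning by Recombination}

Form a graph on the layouts in which each trajectory is an edge from $u$ to $u'$, carrying the label of its problem. An edge may be traversed backward with the inverse label. The label of a walk is the product of the labels along it.

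\begin{theorem}[Safety]\label{thm:safe}
A walk of $\ell$ edges from $u$ to $u'$ with label $h^{-1}h'$ yields a valid plan of at most $\ell L$ actions from $hu$ to $h'u'$.
\end{theorem}
\begin{proof}
Take an edge from $v$ to $v'$ with label $g$. By symmetry, for each $x\in S_n$ a renaming of its trajectory leads from $xv$ to $xgv'$. By reversibility, another renaming, undone step by step, leads from $xv'$ to $xg^{-1}v$. Concatenate these plans along the walk, starting with $x=h$.
\end{proof}

We call $\ell$ the \emph{stretch}. For example, suppose the layout is one tower of blocks. One trajectory exchanges the top two blocks, and another moves the bottom block to the top. Their labels generate $S_n$, so they give safe plans for every reordering of the tower, whatever the rules for moving blocks are.

Walks, and words in a group, are stored as \emph{macro programs}. Each line is a generator, the inverse of an earlier line, or the product of two earlier lines. An agent can execute such a program with polynomial work per action. The \emph{length} of a word always means its fully expanded length.

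\subsection{Reduction to Round Trips}
Fix a rooted forest in the graph, and let $p_u$ be the label of the path from the root to $u$. Suppose a problem has label $g$ and its layouts $u,u'$ lie in one tree. We associate with it the \emph{round trip} at the root with label $p_ugp_{u'}^{-1}$. A walk for either one gives a walk for the other with at most $2k-2$ more edges. It therefore suffices to write a given permutation as a short word in observed permutations and their inverses.

\subsection{Short Plans Exist}

\begin{lemma}\label{lem:progress}
Suppose a learner maintains a growing set of covered examples, and at most $M$ examples can ever be uncovered on arrival. After $m\ge(2M+8\ln(1/\delta))/\epsilon$ independent draws, the uncovered set has probability at most $\epsilon$, except with probability $\delta$.
\end{lemma}
\begin{proof}
If the final uncovered probability exceeds $\epsilon$, then it did so at every draw. By coupling, this has probability at most $\Pr[\mathrm{Bin}(m,\epsilon)\le M]\le e^{-\epsilon m/8}$.
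\end{proof}

The next lemma uses the doubling argument of Babai and Szemer\'edi~\cite{BSz}.

\begin{lemma}\label{lem:cube}
Let $\nu$ be a distribution on a finite group $G$, and let $b=\lceil\log|G|\rceil$. Take $O((b+\log(1/\delta))/\epsilon)$ samples. With probability $1-\delta$, the words of length at most $2b$ in the samples have $\nu$-measure at least $1-\epsilon$.
\end{lemma}
\begin{proof}
Start with $C=\{1\}$ and call $C^{-1}C$ covered. On an uncovered sample $g$, replace $C$ by $C\cup Cg$. The union is disjoint, so this happens at most $b$ times. Apply Lemma~\ref{lem:progress}.
\end{proof}

Stretch $O(n\log n)$ is thus possible for one layout if computation is free. The question is what can be found efficiently.

\section{Learning to Plan Efficiently}

\begin{theorem}\label{thm:main}
Let $2\le\beta\le n$. There is a planner that is safe and $(\epsilon,\delta)$-complete for all domains of Definition~\ref{def:re} and uses
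\[
m=O\!\left(\frac{kn+\log(1/\delta)}{\epsilon}\right)
\]
trajectories. It learns and plans in expected time $2^{O(\beta)}\poly(n,m,L)$, and it returns macro programs of stretch at most
\[
k\cdot\exp\!\big(O((n/\beta)^{1/3}\log^3n+\log^7n)\big).
\]
\end{theorem}

\noindent{\bf Proof Outline.}
We cut the group generated by the observed round trips into $O(\log n)$ layers (Lemma~\ref{lem:series}). Each layer is abelian or a product of nonabelian simple groups. Lemmas~\ref{lem:speed}--\ref{lem:product} solve the nonabelian layers completely, with words of quasi-polynomial length. The abelian layers can have large diameter, so they must be learned. We remove their small primes directly. What remains is small enough for lattice reduction to find short words (Lemma~\ref{lem:cvp}), and a doubling argument bounds how often this can fail.

\medskip
We use the following published results. Parts of F1--F3 depend on the classification of finite simple groups.

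\begin{description}
\item[F1] For a permutation group of degree $n$, the following take polynomial time~\cite{FHL,Luks,Seress}: computing the order, orbits, maximal chains of block systems, point stabilizers and kernels of actions; testing membership, with a macro program of uncontrolled length as witness; and finding a homomorphism of a nontrivial group onto a simple permutation group of degree at most $n$. The Sims table gives, in polynomial time, a presentation in which each relator, and a computable normal form of each element, has length $O(n)$. Subgroup chains in $S_n$ have length less than $2n$~\cite{Bchain}. In particular, we always prune given generating sets to at most $2n$ elements.
\item[F2] A primitive group of degree $j$ has composition length at most $3\log j$~\cite{GPRV}. If it is nonabelian simple, then it has order $j^{O(\log j)}$ or is an alternating group acting on subsets of a fixed size~\cite{Maroti}. In the latter case its natural action can be found in polynomial time~\cite{BLS}.
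\item[F3] The diameter of $A_j$ is $\exp(O(\log^4j\log\log j))$ for every generating set~\cite{HS}. If a generating set of $S_n$ contains a nonidentity element fixing at least $0.38n$ points, the diameter is $O(n^c)$ for an absolute constant $c$~\cite{Bam}.
\item[F4] In a rational lattice of rank $d$, shortest and closest vectors can be approximated within $(2d)^{O(1+d/\beta)}$ in deterministic time $2^{O(\beta)}$ times a polynomial~\cite{Schnorr,GN,MV,DH}.
\end{description}

Given generators $S$ of $G\le S_n$, we compute the normal closure of a set $Y$ by repeatedly adding a conjugate $s^{-1}ys$ that is not yet generated. By F1, each resulting generator is a conjugate of a member of $Y$ by a word of length at most $2n$. A \emph{solver of length $\ell$} for a group is a polynomial-time procedure that writes any element as a word of length at most $\ell$ in the given generators.

\subsection{Nonabelian Layers}

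Let $G\le S_n$ be nontrivial and let $b=\lceil\log|G|\rceil$. For a unit vector $v\in\mathbb R^G$ orthogonal to the constants, put $|g|_v=\|gv-v\|$, where $G$ acts by translation. Then $|gh|_v\le|g|_v+|h|_v$ and $|g^{-1}|_v=|g|_v$, and the mean of $|g|_v^2$ over $G$ is 2. Hence
\[
\kappa(S):=\min_v\max_{s\in S}|s|_v\ \ge\ 1/\mathrm{diam}(G,S).
\]
The \emph{lazy walk} $X_0=1,X_1,\dots$ of a distribution $\mu$ stays put with probability $1/2$, and otherwise multiplies on the right by $g^{\pm1}$, with $g\sim\mu$ and a random sign. Its operator is positive semidefinite, with spectral gap $\lambda=\frac14\min_v\mathbb E_\mu|g|_v^2$. Therefore
\begin{equation}\label{eq:gap}
\mathbb E|X_w|_v^2\ \ge\ 2\big(1-(1-\lambda)^w\big)\ \ge\ \min(1,w\lambda),
\end{equation}
and after $O(b/\lambda)$ steps every element has probability at least $1/(2|G|)$. If $\mu$ is uniform on $S$, then $\lambda\ge\kappa(S)^2/(4|S|)$.

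By F3 this walk mixes on $A_j$ in quasi-polynomial time. The next lemma accelerates it to polynomial time while keeping words short.

\begin{lemma}\label{lem:speed}
Let $S$ generate $G$. In polynomial time we can add to $S$ a set of $O(b+\log(1/\delta))$ words of length $O(b^2|S|)$ so that, with probability $1-\delta$, the new set $S'$ satisfies $\kappa(S')\ge\min(2\kappa(S),1/(13b))$.
\end{lemma}
\begin{proof}
Let $w=2592\,b^2|S|$. Let $\nu$ be the law of $X_\tau$, where $X$ is the lazy walk on $S$ and $\tau$ is uniform in $\{1,\dots,40w\}$. Add the samples of Lemma~\ref{lem:cube} for $\epsilon=1/40$, and suppose its conclusion holds. Fix $v$, drop it from the notation, and let $\eta=\max_{s\in S'}|s|$.

For a fresh walk, $|X_\tau|>2b\eta$ has probability at most $1/40$. For $j\le w$, the laws of $\tau$ and $\tau+j$ are within $1/40$ in total variation. Also, $X_\tau^{-1}X_{\tau+j}$ has the law of $X_j$. With $\rho=4b\eta$, we get
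\[
\Pr[|X_j|>\rho]\le3/40<1/10\qquad\text{for all }j\le w.
\]
Stop the walk when its norm first exceeds $2\rho$. If this happens by time $w$, the remaining increment has norm at most $\rho$ with probability at least $9/10$, and then $|X_w|>\rho$. So it happens with probability at most $1/9$.

Now restart whenever the increment since the last restart exceeds $2\rho$. Each such increment has norm at most $2\rho+\eta\le9b\eta$. By the Markov property, $\Pr[|X_w|>9ib\eta]\le9^{-i}$ for all $i\ge0$. Thus
\[
\mathbb E|X_w|^2\le(9b\eta)^2\sum_{i\ge0}(2i+1)9^{-i}\le162\,b^2\eta^2 .
\]
By~\eqref{eq:gap}, the left side is at least $\min(1,648\,b^2\kappa(S)^2)$. This gives the required bound on $\eta$ for every $v$.
\end{proof}

\begin{lemma}\label{lem:simple}
For a nonabelian simple permutation group of degree at most $n$, with any generators, a solver of length $Q=\exp(O(\log^6n))$ can be built in expected polynomial time.
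\end{lemma}
\begin{proof}
Pass to a primitive action, which is faithful by simplicity, and apply F2. If the order is $n^{O(\log n)}$, a strictly decreasing chain of point stabilizers has $O(\log^2n)$ terms. At each step, breadth-first search gives coset representatives of length less than $n$ in the current generators. Schreier's lemma then gives generators of length less than $2n$ for the next term. Sifting through the chain yields words of length $n^{O(\log^2n)}$.

Otherwise the group is $A_j$ with $8\le j\le n$, and we work in its natural action. By F3, $R=O(\log^5n)$ applications of Lemma~\ref{lem:speed}, with $\delta=1/(2R)$, achieve $\kappa\ge1/(13b)$ with probability at least $1/2$. The generating set grows additively, so its size stays polynomial. Each application therefore multiplies word lengths by $\poly(n)$. The lazy walk on the final set mixes in polynomial time.

Let $\ell$ be the largest integer at most $j-3$ that is coprime to 6. Consider the permutations consisting of a 3-cycle, an $\ell$-cycle and $j-3-\ell\le3$ fixed points. They are even and form at least a $1/(18j)$ fraction of $S_j$. So $O(j)$ walks find one with constant probability, and otherwise we start over. Its $\ell$th power is a 3-cycle. All 3-cycles are conjugate in $A_j$, so breadth-first search reaches each of them with a conjugator of length less than $j^3$. Finally, any even permutation is easily written as a product of at most $j$ 3-cycles.
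\end{proof}

We take $Q\ge n$. The next lemma treats many simple quotients at once. It isolates them by the commutator technique of~\cite{BLS,BS}.

\begin{lemma}\label{lem:product}
Let $f_1,\dots,f_t$, with $t\le n$, map $M=\langle S\rangle\le S_n$ onto nonabelian simple permutation groups $T_1,\dots,T_t$ of degree at most $n$. Let $K=\bigcap_i\ker f_i$. In expected polynomial time we can build a solver for $M/K$ and generators of $K$, all of length $Q^{O(1)}$ over $S$.
\end{lemma}
\begin{proof}
First, a solver of length $\ell$ for a permutation image of $M$ of polynomial degree gives kernel generators of length $\poly(n)\ell$. To see this, lift the generators of the presentation in F1 by the solver. Take the lifted relators, together with each $s\in S$ divided by its lifted normal form. These elements lie in the kernel. The quotient of $M$ by their normal closure is generated by the lifts and satisfies the relators, so it is no larger than the image. Hence the normal closure is the kernel.

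Discard maps with repeated kernels. By Lemma~\ref{lem:simple} we now have short generators for every $\ker f_j$. Fix $i$. The kernels are distinct maximal normal subgroups, so for each $j\ne i$ some generator of $\ker f_j$ is nontrivial in $T_i$.

Suppose $x$ and $x'$ are nontrivial in $T_i$, and are trivial on the sets of coordinates $J$ and $J'$ respectively. Normal closure gives conjugates of $x'$, by words of length at most $2n$, whose images generate $T_i$. Since $T_i$ has trivial center, one of them does not commute with $x$ there. Its commutator with $x$ is nontrivial in $T_i$ and trivial on $J\cup J'$. Each such merge multiplies the length by at most 4 and adds $O(n)$. Merging along a balanced binary tree gives an element of length $\poly(n)Q$ that is nontrivial only in $T_i$.

Short conjugates of this element generate $T_i$ and are trivial elsewhere. Apply Lemma~\ref{lem:simple} to them. Concatenating the resulting solvers over $i$ gives a solver for $M/K$, and the first paragraph gives generators of $K$.
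\end{proof}

\subsection{A Short Series of Layers}

We write $N'$ for the commutator subgroup of $N$.

\begin{lemma}\label{lem:series}
Given $H=\langle S\rangle\le S_n$, we can compute in expected polynomial time a series
\[
H=N_0\trianglerighteq N_0'\trianglerighteq N_1\trianglerighteq N_1'\trianglerighteq\dots\trianglerighteq N_t=1,\qquad t\le3\log n,
\]
with generators for each term and a solver for each $N_i'/N_{i+1}$, all of length at most $Q_*=\exp(O(\log^7n))$ over $S$. Moreover:
\begin{enumerate}
\item[(a)] For each integer $y\ge1$, the orders of the cyclic composition factors of $H$ that exceed $y$ have product at most $2^{3(n/y)\log^2n}$.
\item[(b)] If $H$ has $r$ nontrivial orbits, its cyclic composition factors involve at most $3r\log n$ distinct primes.
\end{enumerate}
\end{lemma}
\begin{proof}
Use a structure forest for $H$~\cite{BLS}. Its roots are the orbits, its leaves are the points, and the levels of each tree form a maximal chain of block systems. The stabilizer of an internal node $v$ induces a primitive group $P_v$ on its $j_v\ge2$ children. We have $\sum_v(j_v-1)<n$, and $\prod j_v\le n$ along each path. For $N\le H$, let $N^v$ be the group induced on the children of $v$ by the stabilizer of $v$ in $N$. If $N$ is subnormal in $H$, then $N^v$ is subnormal in $P_v$.

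Given $N_i$, compute $M=N_i'$ as the normal closure of the commutators of its generators. For each node $v$ fixed by $M$ with $M^v$ nontrivial and perfect, choose a simple quotient of $M^v$. It is nonabelian. Apply Lemma~\ref{lem:product} to these quotients, and let $N_{i+1}$ be the kernel. One round multiplies lengths by $Q^{O(1)}$.

To count rounds, assign to each point the sum of the composition lengths of $N_i^v$ over its ancestors $v$. By F2 this starts at no more than $3\log n$, and by subnormality it never increases. Suppose $N_i$ moves the point. Then $N_i$ fixes some ancestor $v$ with $N_i^v\ne1$. If $N_i^v$ is not perfect, it shrinks on passing to $N_i'$. If it is perfect, it shrinks on passing to $N_{i+1}$. Either way the sum decreases, so $t\le3\log n$.

For the last two claims, list the internal nodes with parents first, and fix the children of each in turn. This gives a subnormal series of $H$ whose factor at $v$ is a subnormal subgroup of $P_v$. So the composition factors of $H$ occur, with multiplicity, among those of the groups $P_v$. A cyclic factor of order greater than $y$ requires $j_v>y$, which holds for fewer than $n/y$ nodes. Each such node contributes at most $3\log n$ cyclic factors, each of order at most $n$. This proves (a). Nodes on one level of one tree have isomorphic groups $P_v$, so one path per tree accounts for all primes. This proves (b).
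\end{proof}

\subsection{Abelian Layers}

From here on, let $\theta=(n/\beta)^{1/3}\ge1$. Our lattices can have rank far too large for F4 to be useful directly, but their determinants are small.

\begin{lemma}\label{lem:cvp}
Let $\Lambda\subseteq\mathbb Z^j$, with $j\le3n$, have index at most $2^{3n/\theta}$. Suppose a given coset of $\Lambda$ meets $\{-1,0,1\}^j$. In time $2^{O(\beta)}$ times a polynomial, we can find a vector in that coset of $\ell_1$-norm at most $Z=n^{O(\theta)}$.
\end{lemma}
\begin{proof}
Let $d=\lceil\theta\beta\rceil\le n$. In rank at most $d$, the factor in F4 is $\alpha=n^{O(\theta)}$. We collect independent short vectors of $\Lambda$. While their span $V$ has codimension at least $d$, choose $d$ coordinate vectors that are independent modulo $V$. The vectors of $\Lambda$ supported on these coordinates form a sublattice of $\mathbb Z^d$ of index at most $2^{3n/\theta}$. By Minkowski's theorem and F4, we find in it a nonzero vector of length at most
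\[
\alpha\sqrt d\,2^{3n/(\theta d)}\le\alpha\sqrt d\,2^{3\theta}=:B.
\]
This vector lies outside $V$, and we add it to the collection.

When the process stops, project $\Lambda$ and the coset orthogonally to $V$. The projected lattice has rank less than $d$, and the projected coset has a vector of length at most $\sqrt j$. By F4 we find one of length at most $\alpha\sqrt j$. Lift it to the coset, and reduce its component in $V$ by subtracting integer multiples of the collected vectors. The result has length at most $\alpha\sqrt j+jB=n^{O(\theta)}$.
\end{proof}

We now describe the planner for a fixed group $H$. Let $y=\lceil\theta\log^2n\rceil$, and call the primes up to $y$ \emph{cheap}. Let $e\le n^y$ be the product, over cheap primes, of their largest powers not exceeding $n$. Let $R_i$ be the subgroup of $e$th powers in $N_i/N_i'$. A prime power that divides the order of a permutation of $n$ points is at most $n$. Hence no cheap prime divides $|R_i|$, and Lemma~\ref{lem:series}(a) gives
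\begin{equation}\label{eq:rough}
\sum_i\log|R_i|\le3n/\theta .
\end{equation}

For each $i$ the planner keeps a list $C_i$, initially empty. Each entry is an element of $N_i$ with image in $R_i$, stored with a word for it. To solve $g\in H$, it starts from the empty word $w$. We call $w^{-1}g$ the \emph{residual}. For $i=0,\dots,t-1$, the residual lies in $N_i$ and the planner takes three steps.
\begin{enumerate}
\item Write the residual, modulo $N_i'$, as a product of powers of the generators of $N_i$. Reduce the exponents modulo $e$ and append the product to $w$. The new residual has its image in $R_i$.
\item The exponent vectors that express this image in terms of $C_i$ form either the empty set or a coset of the lattice of relations of $C_i$ in $R_i$. Run the algorithm of Lemma~\ref{lem:cvp}. If it finds a vector of $\ell_1$-norm at most $Z$, append the corresponding product to $w$. The residual is then in $N_i'$. Otherwise \emph{fail at layer $i$}.
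\item Append the word for the residual given by the solver for $N_i'/N_{i+1}$.
\end{enumerate}
If no layer fails, then $w=g$. There is one learning rule. \emph{When the planner fails at layer $i$ on an observed round trip $g$, it adds the residual to $C_i$.} The word stored with it is $w^{-1}$ followed by that round trip.

The linear algebra here takes polynomial time by F1. Exponent vectors modulo $N_i'$ are read off from membership witnesses by counting occurrences of generators with signs. For the relation lattice, compute the order of each list entry modulo $N_i'$ and the earlier entries, and express that power in terms of them. This gives a triangular basis.

\begin{lemma}\label{lem:mistakes}
On any sequence of observed round trips in $H$, the planner fails at most $3n$ times. Every word it returns has length $\exp(O(\theta\log^3n+\log^7n))$ in observed round trips.
\end{lemma}
\begin{proof}
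We show by induction that the subset products of $C_i$ are distinct in $R_i$. If they are, then $|C_i|\le\log|R_i|$, so by~\eqref{eq:rough} the relation lattice meets the conditions of Lemma~\ref{lem:cvp}. A failure at layer $i$ therefore shows that the residual is not a product of the entries with exponents in $\{-1,0,1\}$. Adding it doubles the number of distinct subset products. This completes the induction, and~\eqref{eq:rough} bounds the number of failures.

Let $E=2neQ_*$. Steps 1 and 3 each append at most $E$ letters. Let $W_i$ bound the length of $w$ on entering layer $i$, over all runs. Then entries of $C_i$ have length at most $W_i+E+1$. So we may take $W_0=0$ and $W_{i+1}=(Z+1)(W_i+3E)$. Thus $W_t\le3tE(Z+1)^t$, where $t\le3\log n$, $Z=n^{O(\theta)}$ and $\log e=O(\theta\log^3n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Split the trajectories into three batches, and apply Lemma~\ref{lem:progress} to each with parameters $\epsilon/3$ and $\delta/3$. Problems left uncovered by an earlier batch are declined. Later batches ignore them and count them as covered.

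The first batch builds a spanning forest on the layouts. A problem is covered if its layouts lie in one tree, and at most $k$ uncovered examples arrive. The second batch builds, for each tree, the group $H$ generated by its round trips. A problem is covered if its round trip lies in that group, and by F1 at most $2kn$ uncovered examples arrive.

Apply Lemma~\ref{lem:series} to each group, and use the third batch to fill the lists. Keep every past version of the lists, and call a problem covered if some version solves it. The covered set then only grows. By Lemma~\ref{lem:mistakes}, at most $3kn$ uncovered examples arrive, which also bounds the number of updates.

On a new problem the planner tries every version. With probability $1-\delta$, the problems it declines have probability at most $\epsilon$. Safety follows from Theorem~\ref{thm:safe}. The reduction to round trips multiplies the length in Lemma~\ref{lem:mistakes} by $O(k)$.
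\end{proof}

In many puzzles the pieces form only a few classes, within each of which they circulate freely. Lattices are then unnecessary.

\begin{corollary}\label{cor:orbits}
Given any generators of a group $H\le S_n$ with $r$ nontrivial orbits, a solver of length $\exp(O(r\log^2n+\log^7n))$ for all of $H$ can be built in expected polynomial time.
\end{corollary}
\begin{proof}
Call a prime cheap if it divides some $|N_i/N_i'|$. By Lemma~\ref{lem:series}(b), $e\le n^{3r\log n}$. Every $R_i$ is trivial, so Step 2 can be skipped, and the length is at most $2tE$.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}
For $\epsilon\le1/4$ and $\delta\le1/2$, every safe and $(\epsilon,\delta)$-complete planner for the domains of Definition~\ref{def:re} needs $\Omega((kn+\log(1/\delta))/\epsilon)$ trajectories.
\end{theorem}
\begin{proof}
Take $k$ mutually unreachable layouts, each with $\lfloor n/2\rfloor$ actions that swap the objects at disjoint pairs of stations. This gives $M=k\lfloor n/2\rfloor$ one-swap problems. A safe planner must decline any that it has not seen, since the corresponding action might never be applicable. Give each probability $4\epsilon/M$, and put the rest on a trivial problem. The planner must see $3M/4$ of them with probability at least $1/2$, so Markov's inequality gives $4\epsilon m\ge3M/8$. Giving a single swap probability $2\epsilon$ instead forces $(1-2\epsilon)^m\le\delta$.
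\end{proof}

Theorem~\ref{thm:main} achieves time $\exp(O(n^\tau))$ and stretch $\exp(\tilde O(n^\sigma))$ on the line $\tau+3\sigma=1$. We compare this with the shortest independent vectors problem (SIVP) in dimension $d$. Up to logarithms, block reduction approximates it within $\exp(d^{a})$ in time $\exp(d^{b})$ on the line $a+b=1$. We know of no algorithm below that line.

\begin{theorem}\label{thm:lattice}
Let $\tau\ge0$ and $\sigma>0$ satisfy $\tau+3\sigma<1$. Suppose a safe, $(\frac12,\frac12)$-complete planner for $k=1$ runs in time $\exp(O(n^\tau))\poly(n,L)$ with stretch $\exp(O(n^\sigma))$. Then worst-case SIVP can be approximated within $\exp(O(d^a))$ in randomized time $\exp(O(d^b))$ times a polynomial, for constants with $a+b<1$. If $\tau=0$, then $b=0$. This holds even if the planner is given the model and may use single actions in its macros.
\end{theorem}
\begin{proof}
We use the reduction of Ajtai~\cite{Ajtai} and Micciancio and Regev~\cite{MR}, as stated in~\cite[Theorem 4.1.2]{Peikert}. Let $M=\poly(d)$, and let $q\ge B\cdot\poly(d)$ for a large enough polynomial. Suppose an algorithm finds, for a uniform $A\in\mathbb Z_q^{d\times M}$ and with non-negligible probability, a nonzero integer vector $z$ with $Az=0$ and $\|z\|\le B$. Then polynomially many calls to it approximate worst-case SIVP within $B\cdot\poly(d)$.

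Choose $\sigma'>\sigma$ and $c$ with $\tau+\sigma<c<1-2\sigma'$. Given $d$, let $n=\lceil d^{1/c}\rceil$. Let $q$ be the product of the first $s=\lceil n^{\sigma'}\rceil$ primes, and let $M=d(\lceil\log q\rceil+1)$. For each $i\le d$ and each prime $p\mid q$, build a ring of $p$ stations, each holding one object. This uses $O(ds^2\log s)\le n$ objects for large $d$. The other objects never move. Action $j$ rotates every ring $(i,p)$ by $A_{ij}\bmod p$, and its inverse rotates them back. This domain satisfies Definition~\ref{def:re}.

To draw from $D$, choose a uniform $x\in\{0,1\}^M$, perform the actions it selects, and take the resulting state as the goal. Thus $L=M$, and we can generate the training data ourselves. Draw one more $x$ and give the planner its problem, which depends only on $Ax$. With probability at least $1/4$ it returns a plan. Counting line by line gives the net number $z_j$ of uses of each action. By the Chinese remainder theorem $Az=Ax$, and $\|z-x\|\le B$ for some $B=\exp(O(n^\sigma))$.

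Since $Ax$ takes at most $q^d$ values, $\Pr[z=x]\le q^d/2^M\le2^{-d}$. So $z-x$ is a nonzero solution with constant probability. Finally, $q\ge2^s\ge B\cdot\poly(d)$ for large $d$. The reduction gives the claim with $a=\sigma/c$ and $b=\tau/c$.
\end{proof}

\subsection{Limited Demonstrator Capabilities}

Stern and Juba consider a demonstrator that fails on some solvable problems, and compare the learner with it. In a rearrangement domain the learner can do far better. Suppose problems are posed uniformly, and the demonstrator solves an arbitrary set of at least $(n!)^{0.4}$ labels. Then the first condition below holds for the solved problems. A condition like the second is necessary, because a subgroup containing all observed labels might contain all solvable ones.

\begin{theorem}\label{thm:weak}
Let $k=1$ and $0<\gamma<1$. Suppose that under $D$ each label has probability at most $(n!)^{-0.4}$, and each proper subgroup of $S_n$ has probability at most $1-\gamma$. There is a safe planner, using time and trajectories polynomial in $n$, $L$, $1/\gamma$ and $\log(1/\delta)$, that with probability $1-\delta$ solves \emph{every} problem with stretch $\poly(n)/\gamma$.
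\end{theorem}
\begin{proof}
We bound the spectral gap of the lazy walk of $D$ on $S_n$. Fix $v$ and let $\eta^2=\mathbb E_D|g|_v^2$. The set $Y=\{g:|g|_v^2\le2\eta^2/\gamma\}$ has probability at least $1-\gamma/2$. So it generates $S_n$, and $|Y|\ge(n!)^{0.4}/2$. For large $n$ this exceeds $n^{\lceil0.38n\rceil}$, so two distinct $g,g'\in Y$ agree on the first $\lceil0.38n\rceil$ points. Applying F3 to $Y\cup\{g^{-1}g'\}$ shows that the diameter with respect to $Y$ is $O(n^c)$. For bounded $n$ this bound is trivial.

Every $x\in S_n$ therefore has $|x|_v=O(n^c\eta/\sqrt\gamma)$. The mean of $|x|_v^2$ is 2, so $\eta^2=\Omega(\gamma/n^{2c})$. Hence the walk mixes in $\poly(n)/\gamma$ steps. The pair $g,g'$ appears only in the analysis and need not be observed.

Assume $n\ge8$, since smaller groups can be searched exhaustively. Run $O(n\log(2/\delta))$ such walks, with a fresh trajectory for each step. As in Lemma~\ref{lem:simple}, one of them yields a 3-cycle with probability $1-\delta/2$. By Lemma~\ref{lem:progress} with $\epsilon=\gamma/2$, a further $O((n+\log(1/\delta))/\gamma)$ labels generate $S_n$ with probability $1-\delta/2$. Conjugating by words of length less than $n^3$ in these labels gives all 3-cycles. Every permutation is a product of at most $n$ 3-cycles and at most one odd label.
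\end{proof}

\section{Related Work}

\paragraph{Safe action model learning.}
The guarantees in~\cite{SJ,JLS,Mcond,DJ} concern a fixed action language and the existence of a plan in the learned model. They do not bound the time needed to find it. Richer languages are also costly: sample complexity grows exponentially with the antecedent size of conditional effects~\cite{Mcond}, and linear numeric preconditions admit no general distribution-free guarantee~\cite{Mnum}. Our assumptions are incomparable with theirs. We allow any language, but we need reversibility, complete goals and few layouts.

\paragraph{Speedup learning.}
Korf~\cite{Korf} solves permutation puzzles with macro tables, which he fills by a search that can take exponential time. Tadepalli and Natarajan~\cite{TN} learn such tables from examples, assuming that the teacher's solutions conform to a table. Our demonstrator is arbitrary. Learning a subgroup by closing the positive examples is classical~\cite{HSW}. Combined with~\cite{FHL}, it already gives a polynomial-time planner with no useful bound on plan length. Our contribution is the control of that length and the matching reduction. The covering step in Theorem~\ref{thm:hard} follows the idea that learnability implies small circuits~\cite{Schapire}.

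\paragraph{Short words in groups.}
Finding shortest words in permutation groups is NP-hard~\cite{EG}, and PSPACE-complete when the length bound is in binary~\cite{Jerrum}. Words of polynomial length can be found for special generators~\cite{DF,BBS}. Diameter bounds through composition factors and abelian sections appear in~\cite{BS,EMST}, and our layering follows that approach. Helfgott and Seress~\cite{HS} prove that words of quasi-polynomial length exist in every transitive group. To our knowledge, Corollary~\ref{cor:orbits} is the first polynomial-time construction of macro programs for such words. Enlarging a generating set by random walks is due to Babai~\cite{Bwalk}. Lemma~\ref{lem:speed} does this in few rounds, using the stopping arguments behind the Ottaviani and Hoffmann-J{\o}rgensen inequalities. Obtaining a 3-cycle as a power of a random permutation is standard. So is restricting a lattice to a few coordinates, and a bound related to Lemma~\ref{lem:cvp} appears in~\cite{DvW}.

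\section{Conclusions}

We asked whether successful trajectories can replace both the action model and the planner. For \SAS{} they cannot, unless $\mathrm{NP}\subseteq\mathrm{P}/\poly$. For reversible rearrangement problems with few layouts they can, with no action language and with an optimal number of trajectories. The cost is in plan length. In polynomial time the stretch is $k\exp(\tilde O(n^{1/3}))$, and a smaller exponent would give subexponential approximation factors for worst-case lattice problems in polynomial time.

Several questions remain. We do not know whether polynomial stretch is possible whenever the observed group has a bounded number of orbits. For arbitrary generators, this includes the conjecture that symmetric groups have polynomial diameter. Other directions are partial goals, irreversible moves between layouts, and combining recombination with a learned model when the number of layouts is large.

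\end{document}
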